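# When does redundancy control prediction error? Sharp laws for MDL codes beyond ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwivedi, Singh, Yu and Wainwright measure the complexity of a linear model by the redundancy of a code built from ridge regression, and show that this redundancy bounds the in-sample mean squared error (MSE). The same code can be built from any penalty. We determine what its redundancy then says about the MSE, and we answer the same question for Bayes mixtures and posterior means.

Let $\varepsilon$ be the redundancy per sample. For arbitrary penalties and arbitrary priors we find the exact high-dimensional worst-case MSE as a function of $\varepsilon$. As $\varepsilon\to0$, it behaves like $2\varepsilon^{1/2}$ and $(4\varepsilon/3)^{3/4}$, respectively. For convex penalties its order is $\varepsilon^{3/4}$, while for log-concave priors its order is $\varepsilon$. For the lasso with $n$ observations, $d$ features and total redundancy $R\gtrsim\log n$, the worst-case ratio of error to redundancy has order $\min\{\log(e+d/R),\,1+(n/R)^{1/4}\}$. The lower bound holds for a 2-sparse parameter and along the entire regularization path.

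## 1 Introduction

The minimum description length (MDL) principle rests on the expectation that a model which compresses well also predicts well. Most theorems supporting this expectation bound the risk by an index of resolvability or by a worst-case regret (Barron and Cover, 1991; Zhang, 2006; Grünwald and Mehta, 2019). These quantities are upper bounds on the *redundancy*, which is the expected number of nats that the code actually wastes. They can be much larger than it.

Dwivedi et al. (2023) work with the redundancy itself. They attach a luckiness normalized maximum likelihood (LNML) code to each ridge estimator, and base their complexity measure MDL-COMP on the smallest redundancy among these codes. Their Theorem 2 shows that this optimal redundancy bounds the optimal in-sample MSE. The proof compares two closed-form expressions. They also propose developing the measure for $\ell_1$ penalties.

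This raises a question: is the bound a property of LNML codes, of convex penalties, or only of ridge? Ridge is special in two ways. Its luckiness function is log-concave, and its LNML code is also a Bayes mixture. We show that these properties together give a linear bound, and that either one alone gives exactly the exponent $3/4$.

**Our contributions:** The table gives the largest possible MSE per sample when the redundancy per sample is $\varepsilon$, as $n\to\infty$ and then $\varepsilon\to0$.

| Luckiness function or prior | LNML code and penalized estimator | Mixture code and posterior mean |
|---|---|---|
| Arbitrary | $\sim 2\varepsilon^{1/2}$ (Theorem 1) | $\sim(4\varepsilon/3)^{3/4}$ (Theorem 1) |
| Log-concave | $\asymp\varepsilon^{3/4}$ (Theorems 2, 3) | $\asymp\varepsilon$ (Theorem 4) |

All upper bounds hold in finite samples, for every design and every true parameter. In the first row we find the exact curve for every $\varepsilon>0$. Theorem 3 gives the sharp order for the lasso. With enough features the lasso is a worst convex penalty, and no tuning rule restores the linear bound.

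**Organization:** Section 2 sets up the codes and reviews earlier work. Section 3 states the results and Section 4 discusses them. The proofs are in the appendix.

## 2 Background on codes and redundancy

We observe
$$y=X\theta_\star+\xi,\qquad \xi\sim\mathcal N(0,I_n),$$
where $X\in\mathbb R^{n\times d}$ is fixed and has rank $r\ge1$. A known noise variance can be absorbed by rescaling. We write $\mathbb P_\star$ for the law of $y$ and $\phi$ for the standard Gaussian density in any dimension. Logarithms are natural, and $c,C,c_1,C_1,\dots$ are positive universal constants.

### 2.1 LNML codes and mixture codes

A penalty $f:\mathbb R^d\to[0,\infty]$ corresponds to the luckiness function $e^{-f}$. Set
$$\ell_f(y)=\min_\theta\Big\{\tfrac12\|y-X\theta\|^2+f(\theta)\Big\},\qquad Z_f=(2\pi)^{-n/2}\int e^{-\ell_f(y)}\,dy .$$
We assume that the minimum is finite and attained, and that $Z_f<\infty$. The *LNML code* (Grünwald, 2007) is the distribution with density $(2\pi)^{-n/2}e^{-\ell_f}/Z_f$. Its estimator $\widehat\theta$ is any minimizer.

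A prior probability measure $\Pi$ defines the *mixture code*, with density $\int\phi(y-X\theta)\,\Pi(d\theta)$. Its fitted value $X\widehat\theta$ is the posterior mean of $X\theta$. The penalty $\frac12\theta^\top\Lambda\theta$ and the prior $\mathcal N(0,\Lambda^{-1})$ give the same code and the same estimator.

### 2.2 Redundancy and in-sample error

For a code $\mathbb Q$ of either kind, define
$$R=\mathcal D_{\rm KL}(\mathbb P_\star\,\|\,\mathbb Q),\qquad M=\mathbb E\|X\widehat\theta-X\theta_\star\|^2 .$$
Neither quantity is divided by $n$. For an LNML code,
$$R=\mathbb E\,\ell_f(y)+\log Z_f-n/2. \tag{1}$$
In this normalization, the proof of Theorem 2 of Dwivedi et al. (2023) gives $M\le2R$ for the optimal ridge matrix in their family.

**Known results:** Grünwald and Mehta (2019) bound the excess risk of penalized estimators through the luckiness regret. Chatterjee and Barron (2014) and Kawakita and Takeuchi (2016) prove resolvability bounds for the lasso using two-part codes. Mourtada (2023) characterizes $\log Z_f$ and the minimax redundancy for constraint sets. These results do not bound $M$ by the redundancy of the LNML code at the true parameter. The luckiness regret $\log Z_f+f(\theta_\star)$ is always at least $R$, and the gap can be large. For ridge with $X=I_n$, $\theta_\star=0$ and fit $hy$, with $h$ small, the regret is about $nh/2$, whereas $R\approx nh^2/4$ and $M=nh^2$.

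For mixtures, Verdú's (2010) identity expresses $2R$ as the average MSE over all signal-to-noise ratios below the actual one. Oracle inequalities at the actual noise level use a tempered posterior (Leung and Barron, 2006). In one dimension, Jiang and Zhang (2009) and Chen and Wu (2026) compare posterior means through the Hellinger distance between mixtures, with logarithmic losses.

Analytically, $M$ is the Fisher information of $\mathbb P_\star$ relative to $\mathbb Q$, so our upper bounds are reverse log-Sobolev inequalities. The inequality of Eldan and Ledoux (2019) has the two measures in the opposite order and contains a Gaussian-width term. A large ratio $M/R$ is an exponential form of superconcentration (Chatterjee, 2014; see Valettas, 2017, for convex functions).

## 3 Main results

We first treat codes with no shape constraint, then convex penalties and the lasso, and finally log-concave priors.

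### 3.1 Characterizing the tradeoff for arbitrary penalties and priors

For $x\in(0,1)$, let
$$\kappa(x)=\frac{x^2}{1-x^2}+\log(1-x^2),\qquad w_{\rm pen}(x)=x^2,\qquad w_{\rm mix}(x)=\frac{2x}{1+x}.$$
For $\bullet\in\{{\rm pen},{\rm mix}\}$, define
$$\Psi_\bullet(\varepsilon)=\inf_{0<x<1}\frac{2\varepsilon+\kappa(x)}{w_\bullet(x)} .$$

**Theorem 1.**

(a) *Every LNML code satisfies $M\le r\,\Psi_{\rm pen}(R/r)$. Every mixture code satisfies $M\le r\,\Psi_{\rm mix}(R/r)$.*

(b) *Both curves are exact. For each $\varepsilon>0$ and each type $\bullet$, there is a sequence of codes of that type, with $X=I_n$ and $\theta_\star=0$, such that $R/n\to\varepsilon$ and $M/n\to\Psi_\bullet(\varepsilon)$.*

The proof is in Appendix A.2.

Since $\kappa(x)\sim x^4/2$ at zero, we have $\Psi_{\rm pen}(\varepsilon)\sim2\sqrt\varepsilon$ and $\Psi_{\rm mix}(\varepsilon)\sim(4\varepsilon/3)^{3/4}$ as $\varepsilon\to0$. For explicit bounds, use $\kappa(x)\le x^4/(1-x^2)$ and choose $x^2/(1-x^2)=\sqrt{2\varepsilon}$ or $x/(1-x)=\varepsilon^{1/4}$. This gives
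$$M\le2R+\sqrt{8rR}\quad\text{(any penalty)},\qquad M\le2R+\tfrac32r^{1/4}R^{3/4}\quad\text{(any prior)}.$$
Thus $R=o(n)$ always implies $M=o(n)$, even for the global minimizer of a nonconvex objective. A linear bound is false for both types of code.

The extremal examples are Shannon's (1959) random spherical codebooks, centered at the true mean. For earlier computations of mismatched MSE with random codebooks, see Huleihel and Merhav (2014).

### 3.2 Characterizing the tradeoff for convex penalties

For convex $f$, the fit is a Lipschitz function of $y$. Let $H$ be its Jacobian, and define the two usual degrees of freedom
$$D_1=\mathbb E\operatorname{tr}H,\qquad D_2=\mathbb E\operatorname{tr}H^2 .$$

**Theorem 2.** *For every convex penalty,*
$$M^2\le2R\,(M+D_2)\qquad\text{and}\qquad D_2\le D_1\le2\sqrt{rR}. \tag{2}$$
*Consequently, $M\le2R+2r^{1/4}R^{3/4}$.*

The proof is in Appendix A.3.

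The first inequality in (2) explains the ridge case. For an affine estimator, $D_2$ is the variance part of $M$, so $D_2\le M$ and hence $M\le4R$. This holds for every quadratic penalty, tuned or not, and the example in Section 2.2 shows that 4 is optimal. A nonlinear estimator can have degrees of freedom far larger than its error, and the next result shows that the linear bound can then fail.

### 3.3 Characterizing the tradeoff for the lasso

Let $\widehat\theta_\lambda$, $R_\lambda$ and $M_\lambda$ correspond to $f=\lambda\|\cdot\|_1$, and set
$$\Gamma(n,d,\rho)=\min\Big\{\log\big(e+\tfrac d\rho\big),\ 1+\big(\tfrac n\rho\big)^{1/4}\Big\}.$$

**Theorem 3.**

(a) *For every $X$, $\theta_\star$ and $\lambda>0$,*
$$M_\lambda\le132\,R_\lambda\,\Gamma(n,d,R_\lambda).$$

(b) *There are universal constants $c,C$ with the following property. Suppose that $\rho\ge1+\log n$ and $\Gamma(n,d,\rho)\ge C$. Then there are a design $X\in\mathbb R^{n\times d}$, with columns of equal norm, and a 2-sparse $\theta_\star$ such that*
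$$\inf_{\lambda>0}R_\lambda\le C\rho\qquad\text{and}\qquad \mathbb E\Big[\inf_{\lambda>0}\|X\widehat\theta_\lambda-X\theta_\star\|^2\Big]\ge c\,\rho\,\Gamma(n,d,\rho).$$

The proof is in Appendices A.4 and A.5.

The condition $\Gamma\ge C$ excludes only the range in which (a) is already linear. Because the infimum in (b) is inside the expectation, the lower bound covers every data-driven choice of $\lambda$, including one that knows $\theta_\star$.

For large $d$, the lower bound is $c\,n^{1/4}\rho^{3/4}$, so Theorem 2 has the optimal order. For example, the optimal redundancy of the lasso can be $O(\log n)$ while its optimal error exceeds $cn^{1/4}$. The design is assembled from the random polytopes with which Nazarov (2003) proved the sharpness of Ball's (1993) $n^{1/4}$ bound on Gaussian perimeter.

### 3.4 Characterizing the tradeoff for log-concave priors

**Theorem 4.** *For every log-concave prior, every $X$ and every $\theta_\star$, the mixture code and the posterior mean satisfy $M\le28R$. The constant cannot be replaced by a number below 4.*

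The proof is in Appendix A.6.

In particular, consider the weight $e^{-\lambda\|\theta\|_1}$. Integrating against it gives a code whose redundancy controls the error of its estimator linearly. Maximizing against it can lose a power of $n$.

## 4 Discussion

### 4.1 Consequences for MDL-COMP beyond ridge

The ridge code has two natural extensions to a convex penalty, and they have different guarantees. If the complexity measure should bound the MSE up to a constant, Theorem 4 supports the mixture code together with the posterior mean. If one keeps the penalized estimator and its LNML code, the guarantee must also involve the degrees of freedom, as in (2). For the lasso the price is logarithmic when $d$ is polynomial in $n$. It grows with further overparameterization until it reaches the worst value possible for a convex penalty.

### 4.2 Future directions

In the log-concave row of the table we have found the orders but not the best constants. It would be interesting to know whether Theorem 4 holds with the constant 4. Our upper bounds also concern a fixed penalty or prior. Extending them to hyperparameters chosen by minimizing the observed codelength remains open.

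## Appendix A. Proofs

### A.1 A common representation

Write $v=X(\theta-\theta_\star)$, and let $\nu$ be the law of $v$ under $\Pi$. For the two types of code, define respectively
$$G(z)=\max_\theta\big\{\langle z,v\rangle-\tfrac12\|v\|^2-f(\theta)\big\},\qquad G(z)=\log\int e^{\langle z,v\rangle-\|v\|^2/2}\,\nu(dv).$$
In both cases $G$ is finite and convex. It depends only on the projection of $z$ onto the column space of $X$, so we regard it as a function on $\mathbb R^r$ and take $\xi\sim\mathcal N(0,I_r)$.

The likelihood ratio of $\mathbb Q$ to $\mathbb P_\star$ is $e^{G(\xi)}/\mathbb Ee^{G(\xi)}$. Also $X\widehat\theta-X\theta_\star=\nabla G(\xi)$ almost surely. In the first case this holds because every maximizing $v$ is a subgradient of $G$. Hence
$$R=\log\mathbb Ee^{G}-\mathbb EG,\qquad M=\mathbb E\|\nabla G\|^2. \tag{3}$$
The function $G$ is integrable, since it has an affine minorant and $\mathbb Ee^G<\infty$.

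For a mixture, $\mathbb Ee^G=1$. Let $V$ be a posterior draw of $v$ given $\xi$. Then
$$\mathbb E\big[e^{\|\xi-V\|^2/2}\mid\xi\big]=e^{\|\xi\|^2/2-G(\xi)},$$
so all posterior moments, and hence all derivatives of $G$, grow at most polynomially. The Hessian $\nabla^2G$ is the posterior covariance. With $D_1=\mathbb E\operatorname{tr}\nabla^2G$, Gaussian integration by parts gives
$$\mathbb E\langle\xi,V\rangle=D_1,\qquad\mathbb E\|V\|^2=M+D_1. \tag{4}$$

### A.2 Proof of Theorem 1

Part (a) is equivalent to
$$w_\bullet(x)\,M\le2R+r\kappa(x)\qquad\text{for all }x\in(0,1). \tag{5}$$

**Proof of (5) for LNML codes.** Here and in Appendix A.3 we change variables along the gradient of a convex function, as in transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002).

Put $a=(1-x^2)^{-1/2}$ and $s=1-1/a$. On the full-measure set where $G$ is differentiable, let $T(z)=az+s\nabla G(z)$. Monotonicity of $\nabla G$ gives $\|T(z)-T(z')\|\ge a\|z-z'\|$. Therefore $\int h\ge a^r\int h\circ T$ for every Borel function $h\ge0$.

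Take $h=e^G\phi$. With $v=\nabla G(z)$,
$$G(T(z))\ge G(z)+(a-1)\langle z,v\rangle+s\|v\|^2,$$
$$\phi(T(z))=\phi(z)\exp\Big(-\tfrac{a^2-1}2\|z\|^2-as\langle z,v\rangle-\tfrac{s^2}2\|v\|^2\Big).$$
The cross terms cancel because $as=a-1$. Since $s-s^2/2=x^2/2$, we obtain
$$\mathbb Ee^G\ge a^r\,\mathbb E\exp\Big(G+\tfrac{x^2}2\|\nabla G\|^2-\tfrac{a^2-1}2\|\xi\|^2\Big).$$
Jensen's inequality and $a^2-1-2\log a=\kappa(x)$ give (5).

**Proof of (5) for mixtures.** The pair $(\xi,V)$ has law $e^{-G(z)}\phi(z-v)\,dz\,\nu(dv)$. Let $g(\cdot\mid v)$ be the density of $\mathcal N((1-x)v,(1-x^2)I_r)$. Then
$$\mathbb E\big[e^{G(\xi)}g(\xi\mid V)/\phi(\xi-V)\big]=1 .$$
By Jensen's inequality and $R=-\mathbb EG$,
$$2R\ge\mathbb E\|\xi-V\|^2-\frac{\mathbb E\|\xi-(1-x)V\|^2}{1-x^2}-r\log(1-x^2).$$
By (4), the two expectations equal $r-D_1+M$ and $r-(1-x^2)D_1+(1-x)^2M$. The terms in $D_1$ cancel, and the right side equals $w_{\rm mix}(x)M-r\kappa(x)$.

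**Proof of part (b).** Fix $x\in(0,1)$ and $b>0$. Draw $N=\lceil(1-x^2)^{-n/2}\rceil$ independent uniform unit vectors $u_j\in\mathbb R^n$. For fixed $t\in(0,1)$, the spherical cap $\{\langle u,e_1\rangle\ge t\}$ has measure $(1-t^2)^{n/2}e^{o(n)}$. A union bound for $t>x$, and independence for $t<x$, show that $\max_j\langle\xi,u_j\rangle/\sqrt n\to x$ in probability. This variable has second moment at most 1, so the convergence also holds in $L^1$. We can therefore fix deterministic vectors $u_j$ with
$$\mathbb E\max_j\langle\xi,u_j\rangle=(x+o(1))\sqrt n .$$

Let $f$ equal $0$ on the points $b\sqrt n\,u_j$ and $\infty$ elsewhere, and let $\Pi$ be uniform on these points. For the LNML code, $\mathbb Ee^G\le N$. For the mixture, bound the sum defining $e^G$ below by its largest term. In both cases (3) gives
$$\limsup R/n\le\varepsilon(x,b):=\tfrac12b^2-bx-\tfrac12\log(1-x^2).$$
For the LNML code, $M/n=b^2$. For the mixture, (4) gives
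$$M=nb^2-\mathbb E\langle\xi,V\rangle\ge n\,(b^2-bx-o(1)).$$

Choose $b=x/(1-x^2)$ in the first case and $b=x/(1-x)$ in the second. Substitution shows that
$$2\varepsilon(x,b)+\kappa(x)=b^2-2bx+\frac{x^2}{1-x^2}$$
equals $w_{\rm pen}(x)\,b^2$ and $w_{\rm mix}(x)(b^2-bx)$, respectively. With either choice, $\varepsilon(x,b)$ is continuous in $x$ and has limits $0$ and $\infty$ at the endpoints. Choose $x$ so that it equals $\varepsilon$. Then
$$\limsup R/n\le\varepsilon,\qquad\liminf M/n\ge\frac{2\varepsilon+\kappa(x)}{w_\bullet(x)}\ge\Psi_\bullet(\varepsilon).$$
Inequality (5) at this $x$ forces $R/n\to\varepsilon$. Applied at every $x$, it gives $\limsup M/n\le\Psi_\bullet(\varepsilon)$. ∎

### A.3 Proof of Theorem 2

If $v$ attains the maximum defining $G(z)$, then $z-v$ is a subgradient at $v$ of the convex function $v\mapsto\inf\{f(\theta):X(\theta-\theta_\star)=v\}$. Monotonicity gives $\|v-v'\|^2\le\langle v-v',z-z'\rangle$. Thus $\nabla G$ is 1-Lipschitz, and $H=\nabla^2G$ satisfies $0\preceq H\preceq I$ almost everywhere. The rest of the proof uses only this property and (3). It implies $D_2\le D_1=\mathbb E\langle\xi,\nabla G\rangle$.

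For $s\ge0$, the map $z\mapsto z+s\nabla G(z)$ is injective and Lipschitz. The area formula and convexity give
$$\mathbb Ee^G\ge\mathbb E\Big[\exp\Big(G+\big(s-\tfrac{s^2}2\big)\|\nabla G\|^2-s\langle\xi,\nabla G\rangle\Big)\det(I+sH)\Big].$$
Use $\log\det(I+sH)\ge s\operatorname{tr}H-\frac{s^2}2\operatorname{tr}H^2$ and Jensen's inequality. The terms in $D_1$ cancel, leaving
$$R\ge sM-\tfrac{s^2}2(M+D_2).$$
Optimizing over $s$ proves the first inequality in (2).

Next apply the same argument to $z\mapsto(1+t)z$, with $t\ge0$. Since $G((1+t)z)\ge G(z)+t\langle z,\nabla G(z)\rangle$,
$$R\ge tD_1-r\big(t+\tfrac{t^2}2-\log(1+t)\big)\ge tD_1-rt^2 .$$
Hence $D_1\le2\sqrt{rR}$. Solving the quadratic inequality in (2) now gives
$$M\le2R+\sqrt{2RD_2}\le2R+2r^{1/4}R^{3/4}.\qquad∎$$

### A.4 Proof of Theorem 3(a)

By Theorem 2, only the logarithmic bound remains to be proved. We drop the subscript $\lambda$ and claim that
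$$D_1\le33\,M\log(ed/D_1). \tag{6}$$
To see that this suffices, suppose that $M>4R$, since otherwise we are done. Then (2) gives $D_1>M>4R$, and so
$$M^2\le4RD_1\le132\,RM\log(ed/D_1)\le132\,RM\log(e+d/R).$$

**Proof of claim (6).** The lasso always has a solution whose active columns are linearly independent: take an extreme point of the solution set. Let $\widehat S$ be the first support of such a solution in a fixed ordering of subsets. Theorem 2 of Tibshirani and Taylor (2012) states that, for any design, $D_1$ is the expected rank of the active columns of any lasso solution. Hence $\mathbb E|\widehat S|=D_1$.

Put $L=\log(ed/D_1)\ge1$. By subadditivity and concavity of entropy, the entropy of $\widehat S$ is at most $D_1L$. We use it to control selection bias, in the manner of Russo and Zou (2016).

Let $P_S$ be deterministic orthogonal projections of rank at most $|S|+\iota$, where $\iota\in\{0,1\}$, and let $q_S=\mathbb P(\widehat S=S)$. Since $\mathbb Ee^{\|P_S\xi\|^2/4}\le2^{(|S|+\iota)/2}$,
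$$\mathbb E\Big[q_{\widehat S}\,2^{-(|\widehat S|+\iota)/2}e^{\|P_{\widehat S}\xi\|^2/4}\Big]\le\sum_Sq_S=1 .$$
Jensen's inequality yields
$$\mathbb E\|P_{\widehat S}\xi\|^2\le4D_1L+2\log2\,(D_1+\iota). \tag{7}$$

Write $\mu=X\theta_\star$ and $\widehat\mu=X\widehat\theta$. There are two cases.

- If $D_1\ge1/2$, let $P_S$ project onto the span of $\mu$ and the columns in $S$. Since $D_1=\mathbb E\langle P_{\widehat S}\xi,\widehat\mu-\mu\rangle$, Cauchy–Schwarz and (7) give $D_1^2\le9MD_1L$.
- If $D_1<1/2$, then $\widehat\mu=0$ with probability at least $1/2$. Thus $\|\mu\|^2\le2M$ and $\mathbb E\|\widehat\mu\|^2\le6M$. Let $P_S$ project onto the span of the columns in $S$. Since $D_1=\mathbb E\langle P_{\widehat S}\xi,\widehat\mu\rangle$, we get $D_1^2\le6(4+2\log2)MD_1L\le33MD_1L$.

Both cases give (6). ∎

### A.5 Proof of Theorem 3(b)

We first build a block on which the lasso, applied to pure noise, has error of order $1/k$ but redundancy $O(1/k^2)$. We then take many blocks and add one row that prevents tuning from removing the error.

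For a large integer $k$, set
$$p=k^2,\qquad N=\lceil\sqrt k\,e^{k/2}\rceil,\qquad\lambda_0=\sqrt k .$$
Let $A\in\mathbb R^{p\times N}$ have independent uniform unit columns. Let $\widehat\beta$ be a lasso solution at level $\lambda_0$ for the design $A$ and an independent response $\xi\sim\mathcal N(0,I_p)$. Put $W=\lambda_0\|\widehat\beta\|_1$.

The optimality conditions give $\langle\xi-A\widehat\beta,A\widehat\beta\rangle=W$. Hence the function $G$ of Appendix A.1, with true parameter zero, satisfies
$$0\le G(\xi)=\tfrac12\|A\widehat\beta\|^2\le W^2/(2k). \tag{8}$$
We claim that, for all large $k$ and with both $A$ and $\xi$ random,
$$\mathbb P\big(\lambda_0\|A\widehat\beta\|\ge1\big)\ge c_1, \tag{9a}$$
$$\mathbb E\big[W^4e^{G}\big]\le C_1. \tag{9b}$$
We deduce the theorem from these claims and then prove them.

#### A.5.1 Construction of the design

Take $k=\lfloor\Gamma(n,d,\rho)/2\rfloor$ and $m=\lceil\rho\rceil k^2$. When $\Gamma$ is large, $k\le\frac34(n/\rho)^{1/4}$ and $d/\rho\ge e^{2k}-e$. Therefore $1+mp\le n$ and $2mN\le d$.

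Let $B$ be block diagonal, with $m$ independent copies of $A$. Almost surely, $\|v\|_B=\min\{\|\beta\|_1:B\beta=v\}$ is a norm on $\mathbb R^{mp}$. Consider the lasso at level $\lambda_0$ with design $B$ and response $\xi'\sim\mathcal N(0,I_{mp})$. Denote its optimal value, redundancy and fit by $\ell_B$, $R_B$ and $v_0$, and put $t_0=\|v_0\|_B$.

Redundancy is additive over blocks. By (3) and (8), each block contributes at most
$$\mathbb E_\xi[e^G-1-G]\le\tfrac12\mathbb E_\xi[G^2e^G]\le\mathbb E_\xi[W^4e^G]/(8k^2).$$
Also, $\lambda_0t_0$ is a sum of $m$ copies of $W$, and $\mathbb EW\le C_1^{1/4}$.

Let $\mathcal E$ be the event that at least $c_1m/2$ blocks satisfy the event in (9a). Chernoff's bound gives $\mathbb P(\mathcal E^c)\le e^{-c_1m/8}$. On $\mathcal E$,
$$\|v_0\|^2\ge\frac{c_1m}{2k},\qquad t_0\ge\tau:=\frac{c_1m}{2\lambda_0}. \tag{10}$$
By three applications of Markov's inequality, we can fix $B$ so that, with only $\xi'$ random,
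$$R_B\le C_2m/k^2,\qquad\lambda_0\,\mathbb Et_0\le C_2m,\qquad\mathbb P(\mathcal E^c)\le1/m, \tag{11}$$
where $C_2\ge1$.

Set $\omega=m/\tau$ and
$$X=\begin{pmatrix}\omega\mathbf 1^\top&\omega\mathbf 1^\top\\ B&-B\end{pmatrix},\qquad\theta_\star=\frac\tau2\begin{pmatrix}e_1\\e_1\end{pmatrix}.$$
The columns have equal norm, $X\theta_\star=(m,0)$, and $y=(m+\xi_0,\xi')$. Appending zero rows and duplicate columns gives an $n\times d$ design without changing any error or redundancy.

The $\ell_1$ penalty induces the following norm on fitted values:
$$\min\{\|\theta\|_1:X\theta=(u,v)\}=\max\{|u|/\omega,\ \|v\|_B\}. \tag{12}$$
Indeed, if $\alpha$ and $\beta$ are the sum and the difference of the two halves of $\theta$, then $u=\omega\sum_j\alpha_j$, $v=B\beta$ and $\|\theta\|_1=\sum_j\max\{|\alpha_j|,|\beta_j|\}$. This proves "$\ge$". For equality, take an optimal $\beta$ and let $\alpha$ be proportional to $(|\beta_j|)_j$, or to $e_1$ if $\beta=0$.

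#### A.5.2 Upper bound on the redundancy

Take $\lambda=\lambda_0(1+1/m)$ and $f=\lambda\|\cdot\|_1$. Using (12) and the candidate fit $(m,v_0)$,
$$\ell_f(y)\le\tfrac12\xi_0^2+\ell_B(\xi')+\lambda(\tau-t_0)_++\lambda_0t_0/m .$$
By (10) and (11), the last two terms have total expectation at most $1+C_2$.

For the normalizer, note that
$$\lambda\max\{|u|/\omega,\|v\|_B\}\ge\delta|u|+\lambda_0\|v\|_B,\qquad\text{where }\delta=\frac{\lambda_0}{m\omega}=\frac{c_1}{2m}.$$
So $Z_f$ is at most the normalizer for $B$ times the normalizer for the scalar penalty $\delta|u|$. The latter equals $\int_{-\delta}^\delta\phi+2\phi(\delta)/\delta$, which is at most $1+1/\delta$. Now (1) gives
$$R_\lambda\le R_B+1+C_2+\log(1+2m/c_1)\le C\rho,$$
where we used $m\le n$ and $\rho\ge1+\log n$.

#### A.5.3 Lower bound on the error along the path

We need a standard property of projections (cf. Calamai and Moré, 1987). Let $K$ be closed and convex, and let $v$ and $v_0$ be the projections of $\xi'$ onto $tK$ and $t_0K$, with $t,t_0>0$. Then
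$$\|v\|\ge\min\{1,t/t_0\}\,\|v_0\|. \tag{13}$$
To see this, put $\gamma=t/t_0$ and add the inequalities $\langle\xi'-v,\gamma v_0-v\rangle\le0$ and $\langle\xi'-v_0,v-\gamma v_0\rangle\le0$. This gives $\langle v_0-v,\gamma v_0-v\rangle\le0$. By Cauchy–Schwarz, $(\|v\|-\|v_0\|)(\|v\|-\gamma\|v_0\|)\le0$, which implies (13).

Work on the event $\mathcal E\cap\{\lambda_0t_0\le2C_2m\}$, which has probability at least $1/4$ by (11). Let $(u,v)$ be the lasso fit at any $\lambda>0$.

If $|u|<m/2$, the squared error is at least $m^2/4$. Otherwise $t:=\max\{|u|/\omega,\|v\|_B\}\ge\tau/2$. Let $K$ be the unit ball of $\|\cdot\|_B$. By optimality, $v$ and $v_0$ are the projections of $\xi'$ onto $tK$ and $t_0K$. Hence (10) and (13) give
$$\|v\|^2\ge\Big(\frac{c_1}{8C_2}\Big)^2\frac{c_1m}{2k}.$$
In both cases the squared error is at least $cm/k\ge c\rho k$. The event does not depend on $\lambda$, so the theorem follows from the two claims.

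#### A.5.4 Proof of claim (9a)

For a uniform unit vector $a\in\mathbb R^p$ and $\|z\|=\varrho$, the variable $\langle a,z\rangle$ has the even, log-concave density
$$g_\varrho(t)=\frac{\gamma_p}{\varrho}\Big(1-\frac{t^2}{\varrho^2}\Big)_+^{(p-3)/2},\qquad\text{where }\gamma_p/k\to(2\pi)^{-1/2}. \tag{14}$$
The optimality condition $\|A^\top(\xi-A\widehat\beta)\|_\infty\le\lambda_0$ implies $\|A\widehat\beta\|\ge\|A^\top\xi\|_\infty-\lambda_0$.

For large $k$, we have $\|\xi\|\ge k$ with probability at least $1/3$. Given such a $\xi$, each column independently satisfies $\langle a,\xi\rangle\ge\lambda_0+1/\lambda_0$ with probability at least
$$\lambda_0^{-1}g_k(\lambda_0+2/\lambda_0)=k^{-1/2}e^{-k/2+O(1)}\ge c/N .$$
Thus (9a) holds with $c_1=(1-e^{-c})/3$.

#### A.5.5 Proof of claim (9b)

We decompose the integral according to the signed support, as in Steiner's formula for a polytope.

Fix $A$. Given a response $y$, take a solution whose active columns are linearly independent. Let $S$ be its support, $j=|S|$, $s\in\{\pm1\}^S$ its signs, and $b\in(0,\infty)^S$ its absolute values. Then $y=z+A_S\operatorname{diag}(s)\,b$, where the residual $z$ lies in
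$$F_{S,s}=\{z:\ A_S^\top z=\lambda_0s,\ \|A_{S^c}^\top z\|_\infty\le\lambda_0\}.$$
Moreover, $\phi(y)e^{G(y)}=\phi(z)e^{-\lambda_0\|b\|_1}$.

The map $(z,b)\mapsto y$ has Jacobian $J_S=\det(A_S^\top A_S)^{1/2}$. Hadamard's inequality gives $J_S\le1\le J_S^{-1}$. Writing $(j)_4=j(j+1)(j+2)(j+3)$ and integrating over $b$, we obtain
$$\mathbb E_\xi[W^4e^G]\le\sum_{1\le|S|\le p}\ \sum_s\,(j)_4\,\lambda_0^{-j}\,J_S^{-1}\int_{F_{S,s}}\phi\,d\mathcal H^{p-j}, \tag{15}$$
where $\mathcal H^{p-j}$ is Hausdorff measure.

Now average over $A$. Let $\pi(z)=\mathbb P(|\langle a,z\rangle|>\lambda_0)$. Averaging over the inactive columns removes their constraints and replaces $\phi$ by $h=\phi\,(1-\pi)^{N-j}$. The function
$$I(t)=J_S^{-1}\int_{\{A_S^\top z=t\}}h\,d\mathcal H^{p-j}$$
is the continuous density of the image of $h(z)\,dz$ under $A_S^\top$. By Fubini's theorem, for almost every $t$,
$$\mathbb E\,I(t)=\int h(z)\prod_{i\in S}g_{\|z\|}(t_i)\,dz .$$
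The right side is continuous at $t=\lambda_0s$, by dominated convergence and the bound $g_\varrho(t)\le1/(2|t|)$. By Fatou's lemma it is therefore an upper bound for $\mathbb E\,I(t)$ at that point. With $\alpha(z)=2g_{\|z\|}(\lambda_0)/\lambda_0$, inequality (15) yields
$$\mathbb E[W^4e^G]\le\int\phi(z)\sum_{j=1}^N\binom Nj(j)_4\,\alpha(z)^j\,(1-\pi(z))^{N-j}\,dz. \tag{16}$$

Write $\|z\|^2=k^2+\zeta k$. We use two estimates.

*First, $N\alpha\le Ce^{\zeta_+/2}$.* For $\zeta\ge0$, equation (14) and $k^2/(k+\zeta)\ge k-\zeta$ give
$$g_{\|z\|}(\lambda_0)\le C\exp\Big(-\frac{k^2-3}{2(k+\zeta)}\Big)\le Ce^{-(k-\zeta)/2},$$
and $N/\lambda_0\le2e^{k/2}$. The case $\zeta<0$ reduces to $\zeta=0$, because differentiation shows that $g_\varrho(\lambda_0)$ is nondecreasing in $\varrho$ for $\varrho^2\le(p-2)\lambda_0^2$.

*Second, $\alpha\le\pi$ when $\zeta\ge2$.* Put $g=g_{\|z\|}$, $\bar F(t)=\int_t^\infty g$ and $\eta=g(\lambda_0)/\bar F(\lambda_0)$. We must show that $\eta\le\lambda_0$. The tail $\bar F$ is log-concave, so $\bar F(\lambda_0+u)\le\bar F(\lambda_0)e^{-\eta u}$. Hence
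$$g(\lambda_0)\,\frac{\|z\|^2-\lambda_0^2}{p-1}=\int_{\lambda_0}^\infty t\,g(t)\,dt\le\bar F(\lambda_0)\Big(\lambda_0+\frac1\eta\Big).$$
For $\zeta\ge2$ this implies $k/(k-1)\le\lambda_0/\eta+1/\eta^2$. If $\eta>\lambda_0$, the right side is less than $1+1/k$, a contradiction.

For $\zeta<2$, the sum in (16) is at most $\sum_j(j)_4(N\alpha)^j/j!\le C$. For $\zeta\ge2$, we may replace $1-\pi$ by $1-\alpha$. The sum is then the expectation of $(J)_4$ for $J\sim{\rm Bin}(N,\alpha)$, which is at most $C(1+N\alpha)^4\le Ce^{2\zeta}$. Finally,
$$\int e^{2\zeta}\phi(z)\,dz=e^{-2k}(1-4/k)^{-k^2/2}\longrightarrow e^4 .$$
This proves (9b). ∎

### A.6 Proof of Theorem 4

The measure $\nu$ is log-concave, and the posterior is proportional to $e^{-\|v-\xi\|^2/2}\nu(dv)$. By the inequality of Brascamp and Lieb (1976), such a measure satisfies
$$\operatorname{Var}(g)\le\mathbb E\|\nabla g\|^2 \tag{17}$$
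for smooth $g$. In particular, $H=\nabla^2G$ satisfies $0\preceq H\preceq I$, so the proof of (2) applies. We claim that, pointwise,
$$\|\nabla^3G\|_{\rm HS}^2\le12\operatorname{tr}H^2. \tag{18}$$

To deduce the theorem, let $q_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $G$. Then
$$M=\sum_jj\,q_j,\qquad D_2=\sum_jj(j-1)q_j,\qquad\mathbb E\|\nabla^3G\|_{\rm HS}^2=\sum_jj(j-1)(j-2)q_j .$$
By Cauchy–Schwarz and (18),
$$D_2^2\le M\sum_jj(j-1)^2q_j=M\big(D_2+\mathbb E\|\nabla^3G\|_{\rm HS}^2\big)\le13MD_2 .$$
Thus $D_2\le13M$, and (2) gives $M\le28R$.

For the lower bound on the constant, take $X=I_n$, $\theta_\star=0$ and the Gaussian prior whose posterior mean is $hy$. Then $M=nh^2$ and $R=-\frac n2(h+\log(1-h))$, so $M/R\to4$ as $h\to0$.

**Proof of claim (18).** Bounding third moments in an ordered eigenbasis is a device from stochastic localization (see Guan, 2024). Chen and Klartag (2026) give a sharp third-moment bound for isotropic measures, but (17) suffices here.

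Fix $\xi$, and let $U$ be the centered posterior draw. Choose coordinates in which $H$ is diagonal, with entries $h_1\ge\dots\ge h_r$. Then $(\nabla^3G)_{ijl}=\mathbb E[U_iU_jU_l]$. Let $B_i$ be the symmetric matrix with these entries for $j,l\ge i$ and zeros elsewhere. By Cauchy–Schwarz and (17),
$$\|B_i\|_{\rm HS}^2=\mathbb E\big[U_i\cdot U^\top B_iU\big]\le\sqrt{h_i}\,\sqrt{4\,\mathbb E\|B_iU\|^2}\le2h_i\|B_i\|_{\rm HS}.$$
Every triple of indices has a smallest entry in one of three positions. By symmetry of the tensor,
$$\|\nabla^3G\|_{\rm HS}^2\le3\sum_i\|B_i\|_{\rm HS}^2\le12\sum_ih_i^2 .\qquad∎$$
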